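# Learning Distributional Synthetic Controls at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributional synthetic control is a mixture of donor distributions chosen to match a treated unit, and all of these distributions are seen only through samples. With $N$ observations per unit and period on an outcome of dimension $d\ge3$, minimizing the empirical Wasserstein-1 distance can leave an error of order $N^{-1/d}$ in the fitted mixture. This paper determines the smallest attainable error, up to logarithmic factors, with no smoothness, overlap or rank condition. With $T_0$ pre-treatment periods, $J\le N$ donors and a treated unit within distance $\rho$ of their convex hull, it is
$$
\rho+\Big(\frac{\rho}{N}\Big)^{\frac1{d+1}}+(N^3T_0)^{-\frac1{2d}}+\sqrt{\frac{J}{NT_0}}\Big(1+\frac{J}{T_0}\Big)^{-\frac1d}.
$$
Under exact fit, with $J$ and $T_0$ fixed, uniform root-$N$ accuracy is possible if and only if $d\le3$. For $d\ge4$ the donor pool can grow polynomially at only logarithmic cost. A polynomial-time estimator attains the rate without knowing $\rho$. It also yields finite-sample confidence intervals for counterfactual means that require no convex hull assumption.

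## 1 Introduction

The synthetic control method (Abadie and Gardeazabal, 2003; Abadie, Diamond and Hainmueller, 2010) predicts the untreated outcome of a treated unit by a weighted average of donors. Gunsilius (2023) extended it from means to distributions by averaging quantile functions. Liu (2026) averages the probability measures themselves and chooses the weights by minimizing the Wasserstein-1 distance $W_1$ with an adversarial critic. This formulation accommodates multivariate outcomes and disjoint supports. In Liu's structural model, the post-treatment error of any mixture is proportional to its pre-treatment $W_1$ error.

How small that error can be made has remained open. Liu's root-$N$ theorem assumes affinely independent donors, a twice differentiable population criterion, and a critic class that is both small and very accurate. The criterion has a kink at an exact fit, which is the case that identifies the counterfactual. Moreover, donors are usually selected for their similarity, so they may be nearly collinear. Without such conditions, the standard guarantee is the rate $N^{-1/d}$ of the empirical measure. Even the distance $W_1$ cannot be estimated much faster (Niles-Weed and Rigollet, 2022).

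This paper shows that the synthetic control can be learned polynomially faster than either the distributions or the distances between them. It finds the optimal rate jointly in the sample size, the number of periods, the number of donors and the quality of fit.

The intuition comes from counting pairs. Divide the outcome space into $k$ cells. Estimating a distribution on these cells requires $k\ll N$. To choose between two donors, one can instead count the treated–donor pairs of observations that share a cell. This count carries a signal of order $N^2/k$. Cells with probability near $1/N$ cannot be reliably recognized, and they add noise of order $\sqrt N$. The comparison is therefore informative up to $k\approx N^{3/2}$, which corresponds to a spatial resolution of $N^{-3/(2d)}$.

For two distributions this calculation is familiar from property testing. The difficulty here is to make it hold simultaneously over a simplex of high dimension, whose vertices are unknown and may have arbitrarily large density ratios. The main technical result, Lemma 2, does so with two devices. A reference measure built from leverage scores confines the cost of the donor pool to an additive parametric term. A binary expansion of the weights then exploits the fact that a mixture spread over many donors is estimated from proportionally many observations.

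The resulting criterion is not convex, but every approximate stationary point attains the rate. The criterion also bounds the population fit of every weight vector, however that vector was chosen.

Section 2 reviews related work and Section 3 sets out the framework. Section 4 defines the estimator, Section 5 states the results, and Section 6 concludes. All proofs are in the appendices.

## 2 Literature Review

The asymptotic theory of distributional synthetic controls includes consistency (Gunsilius, 2023), asymptotic optimality of quantile averaging (Zhang, Zhang and Zhang, 2024), moment matching for mixtures (Kato et al., 2023), and Gaussian limits under regularity conditions (Liu, 2026; Wied, 2026). Ferman and Pinto (2021) show how noise in the donors biases classical synthetic control weights. I know of no minimax result for the distributional problem. When the components of a mixture are known, the problem reduces to minimum distance estimation or convex aggregation (Yatracos, 1985; Rigollet and Tsybakov, 2007).

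The closest work is in distribution testing. Testing equality of two distributions on $k$ points takes about $k^{2/3}$ samples (Batu et al., 2013; Chan et al., 2014). Do Ba et al. (2011) transferred this to $W_1$, so the exponent $3/(2d)$ for testing a single pair is theirs. Gerber and Polyanskiy (2024) study the choice between two sampled candidates, and Canonne et al. (2022) determine the price of tolerance in testing. Applying the high-confidence testers of Diakonikolas et al. (2021) to a net of the simplex leads, for one period and exact fit, to the rate $(J/N^3)^{1/(2d)}$ in exponential time. The results below show that this dependence on $J$ is not optimal for $d\ge4$. They also cover imperfect fit and repeated periods.

Several tools are borrowed. Flattening by a pilot sample and lower bounds with decoy cells come from the testing literature; see Diakonikolas and Kane (2016). The reference measure is a variant of Lewis weights (Lewis, 1978; Cohen and Peng, 2015). Cross products of independent folds remove bias as in Angrist and Krueger (1995). The treatment of stationary points follows Loh and Wainwright (2015), and the moment-matching priors follow the approach of Wu and Yang (2016).

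## 3 The Econometric Framework

### 3.1 Setup and Notation

Unit $0$ is treated after period $T_0$, and units $1,\dots,J$ are donors. Period $T$ is a post-treatment period. The outcome law of unit $j$ in period $t$ is $P_{jt}$, and $P^N_{0T}$ is the treated unit's counterfactual law. For $\lambda$ in the simplex $\Lambda\subset\mathbb R^J$, put $P_{\lambda t}=\sum_{j\ge1}\lambda_jP_{jt}$. Constants $c,C>0$ depend only on $d$ unless stated otherwise.

**Assumption 1 (Sampling).** The $P_{jt}$ are arbitrary probability measures on $[0,1]^d$. We observe $N\ge3$ draws from each, and all draws are independent. The number of donors satisfies $2\le J\le N$.

### 3.2 Estimation and Aggregation

The population error of a weight vector and the misfit of the donor pool are
$$
\mathcal E(\lambda)=\frac1{T_0}\sum_{t\le T_0}W_1(P_{\lambda t},P_{0t}),\qquad \rho^*=\min_{\lambda\in\Lambda}\mathcal E(\lambda).
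$$
This loss is meaningful even when the weights are not identified. The minimax risk is
$$
R(\rho)=\inf_{\hat\lambda}\ \sup_{\rho^*\le\rho}\ \mathbb E\,\mathcal E(\hat\lambda),
$$
where the infimum is over all, possibly randomized, estimators with values in $\Lambda$.

With an exact critic, the estimator of Liu (2026) minimizes $W_1(\hat P_{\lambda t},\hat P_{0t})+\eta\sum_j\lambda_j\log\lambda_j$ in each period and averages the minimizers. Here hats denote empirical measures. Its error need not fall below $N^{-1/d}$, however long the panel.

**Proposition 1 (Plug-in Weights).** Let $d\ge3$, $J=2$ and $\eta\ge0$. For all large $N$ and every $T_0$, there is a panel with $\rho^*=0$ on which this estimator has $\mathbb E\,\mathcal E(\hat\lambda)\ge cN^{-1/d}$.

*Proof.* See Appendix C.2.

### 3.3 Structural Identification

**Assumption 2 (Stability).** For all $\lambda\in\Lambda$, $W_1(P_{\lambda T},P^N_{0T})\le\kappa\,\mathcal E(\lambda)$.

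In Liu's model, untreated laws are images of latent laws under maps that commute with mixing and multiply $W_1$ by $\kappa_t$. Assumption 2 then holds with equality for $\kappa=\kappa_T/(T_0^{-1}\sum_{t\le T_0}\kappa_t)$.

For a 1-Lipschitz function $\psi$, consider the counterfactual mean $\theta=\int\psi\,dP^N_{0T}$. Post-treatment sampling adds only a centered error of order $N^{-1/2}$ to its estimate. The bias comes from the weights and is at most $\kappa\mathcal E(\hat\lambda)$. Assumption 2 is used only in Theorem 4.

## 4 Estimation and Computation

### 4.1 Multiscale Discretization

At scale $m\ge0$, let $\varphi_g$ be the piecewise multilinear hat functions at the nodes $g\in\{0,2^{-m},\dots,1\}^d$. They are nonnegative and sum to one. Independently round each observation $Y$ to node $g$ with probability $\varphi_g(Y)$.

A *cell* is a pair $x=(t,g)$ with $t\le T_0$, so there are $K=T_0(2^m+1)^d$ cells. Unit $j$ has the probability vector $p_j(x)=T_0^{-1}\int\varphi_g\,dP_{jt}$. Put $p_\lambda=\sum_{j\ge1}\lambda_jp_j$ and $\Delta_\lambda=p_\lambda-p_0$. The scale is suppressed when it is fixed.

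Split each sample into folds $s=0,1,2$ of size $\lfloor N/3\rfloor$. In each fold a unit has $n=T_0\lfloor N/3\rfloor$ observations, with cell frequencies $\hat p^{(s)}_j$. Define $\hat\Delta^{(s)}_\lambda$ from these frequencies.

### 4.2 The Reference Measure

For a positive vector $w$ on the cells, write
$$
\langle u,u'\rangle=\sum_x\frac{u(x)u'(x)}{w(x)},\qquad\|u\|^2=\langle u,u\rangle,\qquad\|u\|_1=\sum_x|u(x)|.
$$
Let $\Pi$ be the orthogonal projection, in this inner product, onto $V=\operatorname{span}\{\hat p^{(0)}_0,\dots,\hat p^{(0)}_J\}$. Put $D=\min(J+1,K)$, and let $\mathbf 1_x$ be the indicator of cell $x$.

Start from $w=\hat p^{(0)}_0+1/K$. While some cell has leverage $\|\Pi\mathbf 1_x\|^2>4D$, double $w(x)$ at that cell and recompute. Lemma 1 shows that this stops after at most $K\log_2K$ steps, with
$$
w\ge\hat p^{(0)}_0+1/K,\qquad\sum_xw(x)\le3,\qquad\max_x\|\Pi\mathbf 1_x\|^2\le4D.\tag{1}
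$$

### 4.3 The Criterion and the Algorithm

Fix $\alpha\in(0,1)$ and a sufficiently large constant $A=A(d)$, and let $\ell=A\log(NT_0/\alpha)$. The candidate resolutions are $h=2^{-L}$ with $0\le L\le\bar L=\lceil\log_2(N^3T_0)/(2d)\rceil$. For $m\le L$ define
$$
a_m=\sqrt{\frac Kn}+\frac Kn,\qquad b_m=A\ell^3a_m+2^mh,\qquad\tau_m=A\ell^5\Big(\frac{a_m}{\sqrt n}+\frac Dn\Big),
$$
and put $\bar\tau_h=\sum_{m\le L}4^{-m}\tau_m$. The criterion and the associated bound on the fit are
$$
\hat Q_h(\lambda)=\sum_{m=0}^L4^{-m}\min_{v\in\mathbb R^K}\Big\{\langle\hat\Delta^{(1)}_\lambda-v,\hat\Delta^{(2)}_\lambda-v\rangle+b_m\|v\|_1\Big\},
$$
$$
U_h(\lambda)=2\sqrt d\,\Big\{(L+2)h+\frac{2(\hat Q_h(\lambda)+\bar\tau_h)}h\Big\}.
$$

The vector $v$ absorbs misfit and is found by soft thresholding. If $\bar\Delta_\lambda$ is the average of $\hat\Delta^{(1)}_\lambda$ and $\hat\Delta^{(2)}_\lambda$, each minimum has the adversarial form
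$$
\max_{\|f\|_\infty\le b_m}\sum_x\Big(f(x)\bar\Delta_\lambda(x)-\tfrac14w(x)f(x)^2\Big)-\tfrac14\|\hat\Delta^{(1)}_\lambda-\hat\Delta^{(2)}_\lambda\|^2.
$$
The last term corrects for what the critic $f$ gains by fitting sampling noise.

> **Algorithm 1**
> 1. Build $w$ at every scale from fold $0$.
> 2. For each $h$, find any $\hat\lambda_h\in\Lambda$ with $\max_{\lambda\in\Lambda}\nabla\hat Q_h(\hat\lambda_h)\cdot(\hat\lambda_h-\lambda)\le\bar\tau_h$.
> 3. Choose $h$ to minimize $U_h(\hat\lambda_h)$. Return $\hat\lambda=\hat\lambda_h$ and $\hat U=U_h(\hat\lambda_h)$.

For fixed $d$ and $\alpha$, the number of cells, the range of $\hat Q_h$, the Lipschitz constant of its gradient and $1/\bar\tau_h$ are all polynomially bounded in $NT_0$. The Frank–Wolfe method therefore completes Step 2 in polynomially many iterations (Lacoste-Julien, 2016).

## 5 Mathematical Properties

Define
$$
r_0(\rho)=\rho+(\rho/N)^{1/(d+1)}+(N^3T_0)^{-1/(2d)}+\mathbb 1\{d\le2\}\big(\rho^{1/2}N^{-1/4}+(N^2T_0)^{-1/4}\big),
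$$
$$
r(\rho)=r_0(\rho)+\sqrt{\frac J{NT_0}}\Big(1+\frac J{T_0}\Big)^{-1/\max(d,2)}.
$$

### 5.1 Uniform Bounds on the Fit

**Theorem 1 (Uniform Bound).** Under Assumption 1, the following hold together with probability at least $1-\alpha$.

1. For every $\lambda\in\Lambda$, $\ \mathcal E(\lambda)\le\min_hU_h(\lambda)\le C\ell^6\,r(\mathcal E(\lambda))$.
2. The output of Algorithm 1 satisfies $\mathcal E(\hat\lambda)\le\hat U\le C\ell^6\,r(\rho^*)$.

*Proof.* See Appendix A.

### 5.2 The Minimax Rate

**Theorem 2 (Minimax Rate).** Under Assumption 1, for all $d\ge1$, $0\le\rho\le1$ and $T_0\le e^N$,
$$
\frac{c\,r(\rho)}{\log^2(NT_0)}\ \le\ R(\rho)\ \le\ C\,r(\rho)\log^6(NT_0).
$$
For $\rho=0$ the lower bound holds without the logarithm.

*Proof.* The upper bound is Theorem 1 with $\alpha=1/(NT_0)$, since $\mathcal E\le\sqrt d$ and $r\ge(NT_0)^{-1/2}$. For the lower bound see Appendix B.

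**Remark 1 (Large Donor Pools).** For $d\ge3$, the last term of $r$ is at most $(N^3T_0)^{-1/(2d)}$ whenever
$$
J\le(NT_0)^{(d-3)/(d-2)}.\tag{2}
$$
In this range, searching the whole convex hull is as easy as choosing between two donors, up to logarithms. With one period and exact fit, the exponent $1/d$ returns only when $J$ is close to $N$.

**Remark 2 (Imperfect Fit).** For $d\ge3$, the term $(\rho/N)^{1/(d+1)}$ exceeds $\rho$ whenever $0<\rho<N^{-1/d}$. A small misfit therefore costs polynomially more than its own size. In particular, no estimator has risk at most $C\rho^*+C(N^3T_0)^{-1/(2d)}$ uniformly, even with two donors.

For a fixed pool and exact fit, the logarithms can be removed.

**Theorem 3 (Fixed Donor Pool).** Under Assumption 1, for $d\ge3$ and $T_0\le e^N$,
$$
c\,(N^3T_0)^{-1/(2d)}\le R(0)\le C_{J,d}\,(N^3T_0)^{-1/(2d)}.
$$
For fixed $J$ and $T_0$, $R(0)=O(N^{-1/2})$ if and only if $d\le3$.

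*Proof.* See Appendix C.1.

These are statements about uniform accuracy. For one fixed, affinely independent pool with exact fit, finitely many moments identify the weights and give a root-$N$ rate. The constant in that rate deteriorates as the donors become harder to tell apart.

### 5.3 Finite-Sample Inference

Let $\hat\theta=\sum_j\hat\lambda_j\int\psi\,d\hat P_{jT}$, with $\hat\lambda$ from Algorithm 1.

**Theorem 4 (Counterfactual Means).** Suppose Assumptions 1 and 2 hold.

1. With probability at least $1-2\alpha$, $\hat U\le C\ell^6r(\rho^*)$ and
$$
|\hat\theta-\theta|\le\kappa\hat U+\sqrt{d\log(2/\alpha)/(2N)}.
$$
2. Let $\psi$ be the first coordinate, $\kappa=1$, $\rho\le1$ and $T_0\le e^N$. Every estimator $\tilde\theta$, whether or not it uses weights, satisfies
$$
\sup_{\rho^*\le\rho}\mathbb E|\tilde\theta-\theta|\ge c\big(N^{-1/2}+r_0(\rho)/\log^2(NT_0)\big).
$$

*Proof.* Part 1 follows from Theorem 1, Assum 2, and Hoeffding's inequality conditional on the pre-treatment data. For part 2 see Appendix B.

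Given $\kappa$, part 1 is a confidence interval that needs neither exact fit nor random assignment. By part 2, its worst-case length is optimal up to logarithms whenever $r\asymp r_0$. This includes every fixed $J$ and the range (2).

## 6 Conclusion

Choosing a distributional synthetic control is statistically easier than estimating the distributions from which it is built. The gain grows with the length of the panel and survives polynomially large donor pools. It fades at an explicit rate as the fit deteriorates. Minimizing the empirical Wasserstein distance forfeits it.

Three limitations remain. The logarithmic factors in Theorem 2 are not sharp. The tuning constants are conservative and have not been calibrated numerically. Finally, when the last term of $r$ dominates, the weights are rate-optimal, but I do not know the optimal rate for a single counterfactual mean.

## References

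- Abadie, A., A. Diamond and J. Hainmueller (2010). Synthetic control methods for comparative case studies. *JASA* 105.
- Abadie, A. and J. Gardeazabal (2003). The economic costs of conflict. *American Economic Review* 93.
- Angrist, J. and A. Krueger (1995). Split-sample instrumental variables estimates of the return to schooling. *JBES* 13.
- Batu, T., L. Fortnow, R. Rubinfeld, W. Smith and P. White (2013). Testing closeness of discrete distributions. *Journal of the ACM* 60.
- Canonne, C., A. Jain, G. Kamath and J. Li (2022). The price of tolerance in distribution testing. *COLT*.
- Chan, S., I. Diakonikolas, G. Valiant and P. Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.
- Cohen, M. and R. Peng (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.
- Diakonikolas, I., T. Gouleakis, D. Kane, J. Peebles and E. Price (2021). Optimal testing of discrete distributions with high probability. *STOC*.
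- Diakonikolas, I. and D. Kane (2016). A new approach for testing properties of discrete distributions. *FOCS*.
- Do Ba, K., H. L. Nguyen, H. N. Nguyen and R. Rubinfeld (2011). Sublinear time algorithms for earth mover's distance. *Theory of Computing Systems* 48.
- Ferman, B. and C. Pinto (2021). Synthetic controls with imperfect pretreatment fit. *Quantitative Economics* 12.
- Gerber, P. and Y. Polyanskiy (2024). Likelihood-free hypothesis testing. *IEEE Trans. Inf. Theory* 70.
- Gunsilius, F. (2023). Distributional synthetic controls. *Econometrica* 91.
- Kato, M., A. Ohda et al. (2023). Asymptotically unbiased synthetic control methods by distribution matching. arXiv:2307.11127.
- Lacoste-Julien, S. (2016). Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345.
- Lewis, D. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica* 63.
- Liu, X. (2026). Recovering counterfactual distributions via Wasserstein GANs. arXiv:2601.17296.
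- Loh, P. and M. Wainwright (2015). Regularized M-estimators with nonconvexity. *JMLR* 16.
- Niles-Weed, J. and P. Rigollet (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* 28.
- Rigollet, P. and A. Tsybakov (2007). Linear and convex aggregation of density estimators. *Math. Methods of Statistics* 16.
- Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.
- Wied, D. (2026). A synthetic control approach to conditional distributional treatment effects. arXiv:2606.09625.
- Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* 62.
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13.
- Zhang, L., X. Zhang and X. Zhang (2024). Asymptotic properties of the distributional synthetic controls. arXiv:2405.00953.

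## Appendix A: Proof of Theorem 1

### A.1 The Reference Measure

**Lemma 1.** The doubling procedure stops within $K\log_2K$ steps, and (1) holds.

*Proof.* We have
$$
\|\Pi\mathbf 1_x\|^2=\sup_{0\ne u\in V}\frac{u(x)^2}{w(x)^2\|u\|^2},
$$
and increasing $w$ decreases $\|u\|$. Doubling $w(x)$ therefore divides the leverage of $x$ by at most four and lowers no other leverage. So every cell that has ever been doubled keeps leverage above $D$.

The vectors $\sqrt{w(x)}\,\mathbf 1_x$ form an orthonormal basis, so $\sum_xw(x)\|\Pi\mathbf 1_x\|^2=\dim V\le D$. The doubled cells thus have total mass at most one at every step. Each starts with mass at least $1/K$, and the other cells have total mass at most two. ∎

### A.2 A Uniform Bound at One Scale

Fix $m\le\bar L$ and write $a=a_m$ and $\tau=\tau_m$. For $z=(\lambda,v)\in\Lambda\times\mathbb R^K$, put $y=\Delta_\lambda-v$ and
$$
\Psi(z)=\|y\|^2+b\|v\|_1,\qquad\hat B(z,z')=\langle\hat\Delta^{(1)}_\lambda-v,\ \hat\Delta^{(2)}_{\lambda'}-v'\rangle.
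$$

**Lemma 2.** With probability at least $1-\alpha/(\bar L+1)$, for all $z,z'$ and all $b\ge A\ell^3a$,
$$
|\hat B(z,z')-\langle y,y'\rangle|\le\tfrac1{16}\big(\Psi(z)+\Psi(z')\big)+\tau.
$$

*Proof.* Constants in this proof do not depend on $A$. Put $M=A\ell^3(1+K/n)$, so that $Mw\ge M/K\ge\ell/n$. Write $\Pi^\perp$ for the complementary projection.

**Step 1: Pieces.** Let $I=\lceil\log_2(JK)\rceil$. Since $K\le4^d(NT_0)^{3/2}$, we have $I+2\le\ell$ for large $A$.

A *piece of level* $i\in\{0,\dots,I\}$ is a vector $\nu=2^{-i}\mathbf 1_S$, where $S\subset\{0,\dots,J\}$ and $1\le|S|\le2^i$. There are at most $(2J+2)^{2^i}$ pieces of level at most $i$. Define
$$
p_\nu=\sum_j\nu_jp_j,\qquad e^{(s)}_\nu=\sum_j\nu_j(\hat p^{(s)}_j-p_j),\qquad\bar e^{(s)}_\nu=e^{(s)}_\nu\,\mathbb 1\{p_\nu\le Mw\}.
$$
For fixed $f$, the quantity $\sum_xf(x)e^{(s)}_\nu(x)$ is a sum of independent centered terms bounded by $2^{1-i}\|f\|_\infty/n$. Its variance is at most $2^{-i}\sum_xp_\nu f^2/n$. By Bernstein's inequality, with probability at least $1-2\exp(-2^i\ell)$,
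$$
\Big|\sum_xf\,e^{(s)}_\nu\Big|\le C\Big(\frac\ell n\sum_xp_\nu f^2\Big)^{1/2}+C\frac{\ell\|f\|_\infty}n.\tag{3}
$$
The bound does not depend on the level. Below we use at most $C(K+J)(2J+2)^{2^{i+1}}$ events at level $i$, each failing with probability at most $2\exp(-2^i\ell)$. For large $A$, the total failure probability is at most $\alpha/(\bar L+1)$.

Taking $f=\mathbf 1_x$ gives, for all folds, pieces and cells,
$$
|e^{(s)}_\nu(x)|\le C\sqrt{\ell p_\nu(x)/n}+C\ell/n.\tag{4}
$$
Hence $p_0\le2\hat p^{(0)}_0+C\ell/n$ and $(e^{(s)}_\nu)^2\le C(\ell/n)(p_\nu+|e^{(s)}_\nu|)$. Using (1), $\|p_\nu\|_1\le1$ and $\|e^{(s)}_\nu\|_1\le2$, we obtain
$$
p_0\le Mw/2,\qquad\|e^{(s)}_\nu\|^2\le C\ell K/n.\tag{5}
$$
Because $\hat p^{(0)}_j\in V$, it also follows that
$$
\|\Pi^\perp p_j\|^2\le\|p_j-\hat p^{(0)}_j\|^2\le C\ell K/n.\tag{6}
$$

**Step 2: Trimmed noise.** Let $s\in\{1,2\}$ and condition on the other two folds. Apply (3) to $f=(u/w)\mathbb 1\{p_\nu\le Mw\}$. Here $\sum_xp_\nu f^2\le M\|u\|^2$ and $\|f\|_\infty\le\sqrt K\|u\|$, so
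$$
|\langle u,\bar e^{(s)}_\nu\rangle|\le C\sqrt{\ell M/n}\,\|u\|.\tag{7}
$$
We require (7) for three families of vectors $u$:

- $u=\Pi^\perp\mathbf 1_x$, whose norm is at most $\sqrt K$;
- $u=\Pi^\perp p_j$;
- $u=\bar e^{(3-s)}_{\nu'}$, for every piece $\nu'$ of level at most that of $\nu$.

Every pair of pieces from folds 1 and 2 is covered by one of the two choices of $s$.

By (1), $\Pi\bar e^{(s)}_\nu$ is a sum of at most $2^in$ independent centered vectors of norm at most $4\sqrt D\,2^{-i}/n$. Its expected norm is at most $C\sqrt{D/n}$. By the bounded differences inequality, with probability at least $1-\exp(-2^i\ell)$,
$$
\|\Pi\bar e^{(s)}_\nu\|\le C\sqrt{\ell D/n}.\tag{8}
$$

**Step 3: Binary expansion.** Write $\lambda=\sum_{i\ge1}2^{-i}\mathbf 1_{S_i}$. Then $|S_i|\le2^i$. The nonzero terms with $i\le I$ are pieces dominated by $\lambda$. A nonzero term with $i>I$ is $2^{I-i}$ times a piece of level $I$. Such a piece is not trimmed, because $p_\nu\le J2^{-I}\le1/K$. The treated unit is a piece of level $0$, and by (5) it is not trimmed either. Therefore
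$$
\hat\Delta^{(1)}_\lambda-\Delta_\lambda=\bar e+\tilde e.
$$
Here $\bar e$ is a combination of vectors $\bar e^{(1)}_\nu$ whose coefficients have absolute sum at most $I+2\le\ell$. The remainder $\tilde e$ is a sum of at most $\ell$ vectors $e^{(1)}_\nu\mathbb 1\{p_\nu>Mw\}$ with $\nu\le\lambda$.

Decompose $\hat\Delta^{(2)}_{\lambda'}-\Delta_{\lambda'}=\bar e'+\tilde e'$ in the same way. Since $\sqrt{MK/n}\le\sqrt A\,\ell^{3/2}a$, inequalities (5)–(8) give
$$
\begin{gathered}
\max_x|\langle\Pi^\perp\mathbf 1_x,\bar e'\rangle|\le C\sqrt A\,\ell^3a,\qquad\|\Pi\bar e'\|^2\le C\ell^3D/n,\\
\max_j|\langle\Pi^\perp p_j,\bar e'\rangle|+|\langle\bar e,\bar e'\rangle|\le C\sqrt A\,\ell^5a/\sqrt n.
\end{gathered}\tag{9}
$$
The same bounds hold with $\bar e$ and $\bar e'$ exchanged. Now
$$
\langle y,\bar e'\rangle=\langle y,\Pi\bar e'\rangle+\langle\Pi^\perp\Delta_\lambda,\bar e'\rangle-\langle\Pi^\perp v,\bar e'\rangle.
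$$
Together with (9), this gives
$$
|\langle y,\bar e'\rangle|+|\langle\bar e,y'\rangle|+|\langle\bar e,\bar e'\rangle|\le CA^{-1/2}\big(\Psi(z)+\Psi(z')+\tau\big).\tag{10}
$$

**Step 4: The remainder.** The vector $\tilde e$ is supported on $H=\{p_\lambda>Mw\}$. Put $\beta=\sum_Hp_\lambda$. By (5), $p_\lambda\le2\Delta_\lambda\le2|y|+2|v|$ on $H$. Also $\sum_Hw\le\beta/M$. Cauchy–Schwarz gives $\beta\le2\|y\|\sqrt{\beta/M}+2\|v\|_1$, and hence
$$
\beta\le4\|y\|^2/M+4\|v\|_1.
$$
By (4) and $\ell/n\le Mw$, both $|\tilde e|$ and $|\bar e'|$ are at most $C\ell^{3/2}\sqrt{p_\lambda/n}$ on $H$. Therefore
$$
\|\tilde e\|^2+|\langle\tilde e,\bar e'\rangle|\le C\ell^3(K/n)\beta\le C\Psi(z)/A.
$$
The symmetric bound holds for $\tilde e'$. By Cauchy–Schwarz, the five terms of $\hat B(z,z')-\langle y,y'\rangle$ that involve $\tilde e$ or $\tilde e'$ total at most $CA^{-1/2}(\Psi(z)+\Psi(z'))$ in absolute value. The other three terms are bounded in (10). Taking $A$ large completes the proof. ∎

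### A.3 Combining the Scales

Work on the event that Lemma 2 holds at every scale. Put $Q_h(\lambda)=\sum_{m\le L}4^{-m}\min_v\Psi_m(\lambda,v)$, with $b=b_m$ at scale $m$. Taking $z'=z$ gives
$$
\tfrac78Q_h-\bar\tau_h\le\hat Q_h\le\tfrac98Q_h+\bar\tau_h.\tag{11}
$$

**Step 1: Comparison with $W_1$.** Let $f$ be 1-Lipschitz with $f(0)=0$. Let $f_m$ be its multilinear interpolant at scale $m$, and put $f_{-1}=0$. Then $\|f-f_L\|_\infty\le\sqrt d\,2^{-L}$. Moreover, $f_m-f_{m-1}$ is a combination of the hats at scale $m$ with coefficients bounded by $2\sqrt d\,2^{-m}$. So for any finite signed measure $\mu$,
$$
\Big|\int f\,d\mu\Big|\le\sqrt d\,2^{-L}|\mu|([0,1]^d)+2\sqrt d\sum_{m\le L}2^{-m}\sum_g\Big|\int\varphi_g\,d\mu\Big|.\tag{12}
$$
Conversely, every sum $\sum_g\pm\varphi_g$ is $2\sqrt d\,2^m$-Lipschitz. Kantorovich duality and averaging over periods give
$$
\mathcal E(\lambda)\le2\sqrt d\Big(h+\sum_{m\le L}2^{-m}\|\Delta_{\lambda,m}\|_1\Big),\qquad\|\Delta_{\lambda,m}\|_1\le2\sqrt d\,2^m\mathcal E(\lambda).\tag{13}
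$$

By (1), $\|\Delta_{\lambda,m}\|_1\le\sqrt3\|y\|+\|v\|_1$. Since $b_m\ge2^mh$, it follows that $2^{-m}\|\Delta_{\lambda,m}\|_1\le h+4^{-m}\Psi_m(\lambda,v)/h$ for every $v$. With (11) and (13), this proves $\mathcal E\le U_h$.

**Step 2: Choice of resolution.** Fix $\lambda$, and put $\rho=\mathcal E(\lambda)$ and $r=r(\rho)$. Since $2^{-\bar L}\le r\le C$, some candidate $h$ satisfies $cr\le h\le r$. Write $u=2^{-m}\in[h,1]$, so that $a_m\asymp u^{-d/2}N^{-1/2}+u^{-d}N^{-1}$. Three bounds follow.

- $\rho ua_m\le Cr^2$. Indeed, $\rho u^{1-d}/N\le Cr^2$ because $\rho/N\le r^{d+1}$. For $d\ge2$, the term $\rho u^{1-d/2}N^{-1/2}$ is at most the geometric mean of $\rho h$ and $\rho h^{1-d}/N$. For $d=1$ it is at most $\rho N^{-1/2}\le r^2$.
- $u^2a_m/\sqrt n\le Cr^2$. Each power of $u$ is largest at an endpoint. At $u=1$, use $r\ge(N^2T_0)^{-1/4}$, which holds for every $d$. At $u=h$, the inequality $h^{-d}\le C(N^3T_0)^{1/2}$ gives $a_L\le C\sqrt n$.
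- $u^2D/n\le Cr^2$. For $d\ge2$, use $D\le C\min\{J,\ J^{1-2/d}(u^{-d}T_0)^{2/d}\}$. For $d=1$, use $u^2D\le C\min(J,T_0)$.

Taking $v=\Delta_{\lambda,m}$ and using (13), we obtain
$$
Q_h(\lambda)\le C\rho\sum_{m\le L}2^{-m}b_m\le C\ell^4r^2,\qquad\bar\tau_h\le C\ell^6r^2.\tag{14}
$$
By (11), $U_h(\lambda)\le C\ell^6r$. This proves part 1.

**Step 3: Stationary points.** Now let $z=(\lambda,v_0,\dots,v_L)$. Let $\Psi$, $\hat B$ and $\langle\cdot,\cdot\rangle$ denote sums over scales with weights $4^{-m}$, and put $\operatorname{pen}(z)=\sum_m4^{-m}b_m\|v_m\|_1$.

Let $\hat z$ consist of $\hat\lambda_h$ and the corresponding inner minimizers. The form $\hat B$ is affine in each argument. The stopping rule, the envelope theorem and the first-order conditions for the inner minimizers give, for every $z$,
$$
2\hat B(\hat z,\hat z)-\hat B(z,\hat z)-\hat B(\hat z,z)+\operatorname{pen}(\hat z)-\operatorname{pen}(z)\le\bar\tau_h.
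$$
Apply Lemma 2 and the inequality $2\|\hat y\|^2-2\langle\hat y,y\rangle\ge\|\hat y\|^2-\|y\|^2$. The result is
$$
\Psi(\hat z)-\Psi(z)\le\tfrac38\Psi(\hat z)+\tfrac18\Psi(z)+5\bar\tau_h.
$$
Hence $Q_h(\hat\lambda_h)\le2\min_\lambda Q_h(\lambda)+8\bar\tau_h$. Applying (14) to a minimizer of $\mathcal E$, and then (11), gives $U_h(\hat\lambda_h)\le C\ell^6r(\rho^*)$ for some $h$. This proves part 2. ∎

## Appendix B: Lower Bounds

It suffices to treat each term of $r$ separately. Let $\mathbf e$ be the first unit vector and $\delta_y$ the point mass at $y$. The treated unit's observed post-treatment law is held fixed throughout.

### B.1 Elementary Terms

Before treatment, let all donors have law $\delta_0$ and the treated unit $\delta_{\rho\mathbf e}$. Then $\mathcal E\equiv\rho$, so $R(\rho)\ge\rho$. If the donors remain at $\delta_0$, the counterfactual may be $\delta_0$ or $\delta_{\rho\mathbf e}$. The risk for $\theta$ is therefore at least $\rho/2$.

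For the term $N^{-1/2}$ in Theorem 4, give units $0$ and $1$ the pre-treatment law $\delta_0$. Give all other units the law $\delta_{\mathbf e}$ in every period. Assumption 2 then allows $P^N_{0T}=P_{1T}$ to be any law on $\{0,\mathbf e\}$, and the problem is to estimate a Bernoulli mean from $N$ draws.

### B.2 A Reduction to Two Priors

Given $k\ge1$, choose $k+1$ pairs of points in $[0,1/2]^d$. The two points of each pair are at distance $h=ck^{-1/d}\le1/4$, and all other distances are at least $h$. Donors $j\ge3$ are point masses at $(1,\dots,1)$.

In each period and pair, units $0,1,2$ put a common *base mass* on both points and an *extra mass* $u\ge0$ on one of them. A fair coin selects that point for donor 1, and donor 2 uses the other point. The treated unit copies donor 1 (*type 1*) or donor 2 (*type 2*). Pairs and periods are independent, and unused pairs have mass zero. Normalize the three measures by their common total mass $Z_t$, which will always be at least one.

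Let $S_t$ and $S_t'$ be the total extra masses of types 1 and 2. Then
$$
\rho^*\le\frac h{T_0}\sum_tS_t',\qquad\mathcal E(\lambda)\ge(1-\lambda_1)\frac h{T_0}\sum_t\frac{S_t}{Z_t}.\tag{15}
$$
For the first bound, take $\lambda_1=1$. For the second, use the 1-Lipschitz function that equals $h$ at donor 2's selected points in type 1 pairs, $2h$ at $(1,\dots,1)$, and $0$ at the other points.

Each construction below specifies a prior, and a second prior is obtained by exchanging the types. Suppose that:

**(a)** under the first prior, with probability at least $0.9$, $\rho^*\le\rho$ and $\mathcal E(\lambda)\ge\gamma(1-\lambda_1)$ for all $\lambda$;

**(b)** the two laws of the data are within $0.2$ in total variation.

Either $\hat\lambda_1\le1/2$ or $\hat\lambda_2\le1/2$. So under one of the priors, with probability at least $0.3$, the panel is admissible and the loss is at least $\gamma/2$. Hence $R(\rho)\ge c\gamma$.

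The same bound holds for $\theta$. In period $T$, give donor 2 the law $\delta_{\gamma\mathbf e}$ and the other donors $\delta_0$. Under prior $i$, set $P^N_{0T}=P_{iT}$. Assumption 2 holds with $\kappa=1$ on the event in (a), or its mirror image. The post-treatment data are identical under the two priors, while the values of $\theta$ differ by $\gamma$.

Two observations help to verify (a) and (b). First, suppose that for every $t$,
$$
\mathbb P(S_t<\epsilon/2)\le0.01,\qquad\mathbb EZ_t\le4.\tag{16}
$$
By Markov's inequality, with probability at least $0.96$, at least half of the periods have $S_t/Z_t\ge\epsilon/800$. We may then take $\gamma=h\epsilon/1600$.

Second, put $N'=80N$ and replace the samples of units $0,1,2$ by Poisson processes with intensity $N'$ times the unnormalized measures. Except with probability $3T_0e^{-10N}<0.01$, each process has at least $N$ points, from which the actual sample can be drawn. For (b), it therefore suffices that the Poisson data be within $0.1$ in total variation. Each pair and period contributes six counts.

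### B.3 Exact Fit

In both constructions all pairs have type 1, so $\rho^*=0$.

**The term $(N^3T_0)^{-1/(2d)}$.** Let $k=\lceil C_0(N'^3T_0)^{1/2}\rceil$ with $C_0$ large, and put $\chi=N'/k$. One pair has base mass $1/2$ and no extra mass. Each of the other $k$ pairs is a decoy with probability $\chi$, having base mass $1/N'$ and no extra mass. Otherwise it has no base mass and extra mass $1/k$. Then (16) holds with $\epsilon=1$.

Let $F_1$ and $F_2$ be the laws of the count vector $\mathbf c\in\mathbb N^6$ of one such pair. They agree when the total count $|\mathbf c|$ is at most one. In general $|F_1(\mathbf c)-F_2(\mathbf c)|\le\chi^{|\mathbf c|}/\mathbf c!$, while the decoys ensure $F_1(\mathbf c)\ge\chi e^{-6}/\mathbf c!$. The squared Hellinger distance is thus at most
$$
\sum_{\mathbf c}\frac{(F_1(\mathbf c)-F_2(\mathbf c))^2}{F_1(\mathbf c)}\le\frac{e^6}\chi\sum_{i\ge2}\frac{(6\chi^2)^i}{i!}\le C\chi^3.
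$$
Summing over pairs and periods gives $CkT_0\chi^3\le C/C_0^2$. So (b) holds, and $\gamma\asymp(N^3T_0)^{-1/(2d)}$.

**The term $(N^2T_0)^{-1/4}$.** Use one pair, with base mass $(1-\epsilon)/2$ and extra mass $\epsilon=c_0(N^2T_0)^{-1/4}$. Under either prior, the $\chi^2$ divergence of one period's $3N$ observations from fair coin tosses is
$$
\tfrac12\big[(1+\epsilon^2)^{3N}+(1-\epsilon^2)^{3N}\big]-1\le CN^2\epsilon^4=Cc_0^4/T_0.
$$
So (b) holds for small $c_0$, and (15) gives $\gamma=h\epsilon$.

### B.4 Imperfect Fit

Use $k$ pairs with base mass $1/k$, and put $B=1/N'+(N'k)^{-1/2}$. Let $F_i(u)$ be the law of the six counts of a pair with type $i$ and extra mass $u$, averaged over the coin.

**Step 1: Analyticity.** The Poisson mass function with complex parameter $\zeta$ has $\ell^1$ norm $\exp(|\zeta|-\operatorname{Re}\zeta)$. For $\zeta=N'(1/k+u)$ and $|u|\le B$,
$$
|\zeta|-\operatorname{Re}\zeta\le N'\min\{2|u|,\ k|u|^2/2\}\le4.
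$$
Hence $G=F_1-F_2$ is an entire $\ell^1$-valued function with $\|G(u)\|_1\le2e^{12}$ on $|u|\le B$. By Cauchy's estimates, its Taylor polynomial of degree $q$ has error at most $C2^{-q}$ on $[0,B/2]$.

Clearly $G(0)=0$. Also $G'(0)=0$, because $F_i'(0)$ is a sum of terms involving one unit each, and each unit's selected point is uniform under both types.

**Step 2: Moment matching.** Let $u_0=\epsilon/k\le B/2$ with $\epsilon\le1$. Markov's polynomial inequality states that $\|P'\|_\infty\le(4q^2/B)\|P\|_\infty$ on $[0,B/2]$ when $P$ has degree at most $q$. If $P(0)=P'(0)=0$, two applications give
$$
|P(u_0)|\le\pi_0\|P\|_\infty,\qquad\pi_0=\frac{8q^4\epsilon^2}{(kB)^2}.
$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\xi$ on $[0,B/2]$ with total variation norm at most $\pi_0$ such that $\int P\,d\xi=P(u_0)$ for all these $P$.

Draw the extra mass and type of each pair from the law proportional to
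$$
(\delta_{u_0}+\xi^-)\otimes\{\text{type }1\}+\xi^+\otimes\{\text{type }2\}.
$$
If $\pi_0\le1$, the two laws of one pair's counts differ by at most $\|G(u_0)-\int G\,d\xi\|_1\le C2^{-q}$. So (b) holds with $q=\lceil\log_2(CkT_0)\rceil$. Moreover,
$$
\mathbb P(S_t<\epsilon/2)\le2\pi_0,\qquad\mathbb EZ_t\le3+kB\pi_0,\qquad\mathbb E\rho^*\le hkB\pi_0.
$$
By (16) and Markov's inequality, (a) holds with $\gamma=ch\epsilon$ once $\pi_0$, $kB\pi_0$ and $hkB\pi_0/\rho$ are all below a small constant.

**Step 3: Choice of parameters.** For the term $(\rho/N)^{1/(d+1)}$, we may assume that it exceeds both $\rho$ and $(N^3T_0)^{-1/(2d)}$. Take $k=\lceil(N/\rho)^{d/(d+1)}\rceil$ and $\epsilon=c_0/q^2$. Then $N\le k\le2(N^3T_0)^{1/2}$ and $kB\ge k/N'$, so the three quantities are at most $Cc_0^2$.

For the term $\rho^{1/2}N^{-1/4}$, we may assume $\rho\le N^{-1/2}$. Take $k=1$ and $\epsilon=c_0q^{-2}\rho^{1/2}N^{-1/4}$. Now $B\asymp N^{-1/2}$, and again the three quantities are at most $Cc_0^2$.

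In both cases $u_0\le B/2$ for small $c_0$, and $q\le C\log(NT_0)$. So $\gamma$ is at least a constant times the required term divided by $\log^2(NT_0)$. This completes the proof of Theorem 4.

### B.5 Many Donors

Let $q$ be the largest power of two with $q\le\min(J/2,T_0)$. Put $k=\lfloor J/(2q)\rfloor$ if $d\ge2$, and $k=1$ if $d=1$. The last term of $r$ has order $k^{-1/d}\sqrt{kq/(NT_0)}$. We may assume that $kq$ exceeds a large constant, since otherwise this term is at most $Cr_0(0)$.

Repeat the rows of a Hadamard matrix of order $q$ and pad with zeros. This gives orthogonal vectors $H_1,\dots,H_q\in\{0,\pm1\}^{T_0}$ with a common support of size at least $T_0/2$.

Use $k$ pairs of points as in B.2, indexed by $x$. In period $t$, donor $(x,i,\pm)$ puts masses $(1\pm H_{it})/2$ and $(1\mp H_{it})/2$ on the two points of pair $x$. Any remaining donors are duplicates. For $\omega\in\{\pm1\}^{kq}$, let the treated unit be the mixture with weights $(1\pm\zeta\omega_{xi})/(2kq)$, where $\zeta^2=c_0kq^2/(NT_0)$. Since $kq\le N$ and $q\le T_0$, we have $\zeta^2\le c_0$.

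The treated masses on pair $x$ are $(1\pm\beta_{xt}(\omega))/(2k)$, where $\beta_{xt}(\omega)=(\zeta/q)\sum_i\omega_{xi}H_{it}$. By orthogonality, for every real vector $\omega$,
$$
\frac1{kT_0}\sum_{x,t}\beta_{xt}(\omega)^2\le\frac{\zeta^2|\omega|^2}{kq^2}.\tag{17}
$$
The Kullback–Leibler divergence of the data from the model $\omega=0$ is therefore at most $NT_0\zeta^2/q=c_0kq$.

The average $W_1$ distance between the treated laws for $\omega$ and $\omega'$ is $h\Phi/2$, where $\Phi=(kT_0)^{-1}\sum_{x,t}|\beta_{xt}(\omega-\omega')|$. For independent uniform $\omega,\omega'$, Khintchine's inequality gives $\mathbb E\Phi\ge c\zeta/\sqrt q$. The function $\Phi$ is convex, and by (17) it is Lipschitz with constant $\sigma=2\zeta/(q\sqrt k)$.

For such a function of independent signs, Talagrand's (1995) inequality gives $\mathbb P(|\Phi-\mathbb E\Phi|>u)\le C\exp(-cu^2/\sigma^2)$. Thus $\Phi\ge\mathbb E\Phi/2$ except with probability $Ce^{-ckq}$. Random selection then yields $e^{c'kq}$ treated panels at mutual distance at least $ch\zeta/\sqrt q$, with $c'$ independent of $c_0$. For small $c_0$, Fano's inequality gives
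$$
R(0)\ge ch\zeta/\sqrt q\asymp k^{-1/d}\sqrt{kq/(NT_0)}.
$$
This completes the proof of Theorem 2. ∎

## Appendix C: Additional Proofs

### C.1 Proof of Theorem 3

The lower bound is in B.3. For the upper bound, use the simpler reference measure $w=1/K+\sum_{j=0}^J\hat p^{(0)}_j$, whose mass is $J+2$. Let $\hat\lambda$ minimize
$$
\sum_{m\le\bar L}2^{-m}\,\hat q_m(\lambda)_+^{1/2},\qquad\hat q_m(\lambda)=\langle\hat\Delta^{(1)}_\lambda,\hat\Delta^{(2)}_\lambda\rangle.
$$
Constants may now depend on $J$.

Put $\bar p=\sum_jp_j$ and $\Gamma^2=\sum_x\bar p^2/w^2$. Chernoff's bound gives $\mathbb P(w(x)<\bar p(x)/2)\le e^{-n\bar p(x)/8}$. Hence
$$
\mathbb E\Gamma^2\le4K+K^2\sum_x\bar p^2e^{-n\bar p/8}\le C(K+K^2/n)\le Cna_m^2.
$$

The covariance matrix of $e^{(s)}_j=\hat p^{(s)}_j-p_j$ is at most $\operatorname{diag}(p_j)/n$. Let $\Pi_*$ be the orthogonal projection onto the span of $p_0,\dots,p_J$. Conditionally on fold $0$, for $s=1,2$,
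$$
\mathbb E\langle e^{(1)}_j,e^{(2)}_{j'}\rangle^2\le\frac{\Gamma^2}{n^2},\qquad\mathbb E\|\Pi_*e^{(s)}_j\|^2\le\frac{J+1}n\max_x\frac{p_j}w\le\frac{(J+1)\Gamma}n.
$$
Expanding $\hat q_m$ shows that, for all $\lambda$,
$$
\big|\hat q_m(\lambda)-\|\Delta_\lambda\|^2\big|\le\tfrac12\|\Delta_\lambda\|^2+X_m,
$$
where $X_m$ does not depend on $\lambda$ and $\mathbb EX_m\le Ca_m/\sqrt n$.

At an exact fit, $\hat q_m\le X_m$. Using (13) and $\|\Delta_\lambda\|_1\le\sqrt{J+2}\,\|\Delta_\lambda\|$, we obtain
$$
\mathbb E\,\mathcal E(\hat\lambda)\le C2^{-\bar L}+C\sum_{m\le\bar L}\Big[\frac{2^{m(d/4-1)}}{(N^2T_0)^{1/4}}+\frac{2^{m(d/2-1)}}{(N^3T_0)^{1/4}}\Big].
$$
For $d\ge3$, the second terms sum to $O(2^{-\bar L})$. For $d=3$, the first terms sum to $O((N^2T_0)^{-1/4})$. For $d\ge4$, they sum to $O((\bar L+1)(NT_0)^{-1/8}2^{-\bar L})$. Both are $O(2^{-\bar L})$, which proves the upper bound.

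The root-$N$ statement for $d\le2$ follows by embedding the outcomes in $[0,1]^3$. ∎

### C.2 Proof of Proposition 1

Let $P$ be uniform on the centers of a partition of $[0,1/2]^d$ into $k$ equal cubes, with $\mu=N/k\in[\mu_0,2\mu_0]$. In every period, let $P_0=P_1=P$, and let $P_2$ be the translate of $P$ by $\epsilon N^{-1/d}\mathbf e$. Then $\mathcal E(\lambda)=\lambda_2\epsilon N^{-1/d}$.

For a signed measure, let $\|\cdot\|_*$ be the supremum of its integrals over 1-Lipschitz functions that vanish at $0$. Let $\xi_x$ be independent centered variables with variance at most $\sigma^2$, indexed by the centers. Inequality (12) with $2^L\asymp k^{1/d}$ gives
$$
\mathbb E\Big\|\sum_x\xi_x\delta_x\Big\|_*\le C\sigma\Big(2^{-L}k+\sum_{m\le L}2^{m(d/2-1)}\sqrt k\Big)\le C\sigma k^{1-1/d}.
$$
Call this expectation $G_k$ when the $\xi_x$ are standard normal. Testing with the values $ck^{-1/d}\operatorname{sign}\xi_x$ shows that $G_k\ge ck^{1-1/d}$.

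Poissonizing the samples changes the expected distances by $O(N^{-1/2})$. Standardized Poisson$(\mu)$ counts can be coupled with standard normals so that the mean square error is at most $\sigma_0^2$, where $\sigma_0\to0$ as $\mu_0\to\infty$. Therefore
$$
\mathbb EW_1(\hat P_{\lambda t},\hat P_{0t})=\frac{\sqrt\mu\,G_k}N\Big\{\sqrt{1+\lambda_1^2+\lambda_2^2}+O(\sigma_0)\Big\}+O(\epsilon N^{-1/d}+N^{-1/2}).
$$

Fix $\mu_0$ large and then $\epsilon$ small. For large $N$, this expectation at $\lambda_2=1/4$ exceeds its value at $\lambda_2=1/2$ by at least $cN^{-1/d}$. By bounded differences, the fluctuations are $O_p(N^{-1/2})$. The entropy term also favors $\lambda_2=1/2$.

The sample criterion is convex. So, with probability tending to one, every minimizer in a given period has $\lambda_2\ge1/4$. The averaged estimator thus has $\mathbb E\hat\lambda_2\ge1/5$ for large $N$, whatever the value of $T_0$. ∎
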